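# Nim-Values and Sums of Terminating One-Variable LIA-Definable Impartial Combinatorial Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Impartial combinatorial games (ICGs) are usually analyzed by splitting a position into independent components and finding the nim-value of each. We determine how hard this is for terminating ICGs that are definable in linear integer arithmetic (LIA) with a single state variable. A state may have infinitely many successors, so nim-values are ordinals, and we show that they lie below $\omega^2$. Write $\emptyset^{(j)}$ for the $j$-th Turing jump. For this class of games we prove:

1. For $k\ge1$ and $n\ge0$, a set $A\subseteq\mathbb N$ is the set of non-negative states of nim-value $\omega k+n$ in some game iff $A$ is computable from $\emptyset^{(2k)}$.

2. For $k,n\ge0$, deciding whether a given state of a given game has nim-value $\omega k+n$ has the Turing degree of $\emptyset^{(2k+2)}$. Even when all nim-values of a game are finite, they can exceed the busy beaver function.

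3. A set $A\subseteq\mathbb N$ has the form $\{x\ge0\mid (x,x)\text{ is losing}\}$ for a sum of two games iff $A$ is arithmetical. The summands can be chosen so that, played alone, each is won in one move from every non-terminal state. Deciding the winner of a given sum is equivalent to true arithmetic.

4. Under the misère play rule, the sets obtained from sums as in Item 3 are again exactly the arithmetical sets.

## 1 Introduction

In an impartial combinatorial game, two players with the same moves take turns changing a state. Under the normal play rule, a player who cannot move loses. In the *sum* of two games, a turn consists of a move in one of them. The Sprague–Grundy theorem reduces a sum of terminating games to its components: every state has a *nim-value*, and a pair of states is losing iff the two nim-values agree (Sprague 1935; Grundy 1939; Conway 1976).

Feng, Fang, Luo and Guan (2026) studied ICGs whose rules are LIA formulas. Two of their three reductions from counter machines need only one state variable. They proved that the winner of a state is undecidable for terminating games, and decidable if the game also has finite depth. They did not consider nim-values or sums. Earlier, Larsson and Wästlund (2013) proved that equality of losing sets is undecidable for heap games with finitely many moves; each of their games has a computable nim-value function. Morris (1981) showed that sums of easy partizan games can be PSPACE-hard. Closest to our theme, Burke, Ferland and Teng (2021) proved that nim-values and sums are PSPACE-hard for Undirected Geography, whose winner can be found in polynomial time. For richer rules, Khoussainov and Minnes (2008) showed that well-founded relations recognized by automata have arbitrarily large computable ordinal heights.

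Terminating LIA-definable ICGs are closed under sums, and the simplest sums have two components with one variable each. We ask what the losing states of such a sum can look like, and whether it helps if both components are already solved. To our knowledge, this has not been studied. We make the question precise as follows, writing $\omega k$ for $\omega\cdot k$.

**Definition 1.** All games in this definition are terminating one-variable LIA-definable ICGs.

- The *level set problem* asks which sets $A\subseteq\mathbb N$ occur as the set of non-negative states of nim-value $\alpha$ in some game.
- The *nim-value problem* $\mathrm{NimVal}_\alpha$ asks, given a game and a state, whether the state has nim-value $\alpha$.
- The *sum problem* $\mathrm{LoseSum}$ asks, given two games and a state of each, whether the pair is losing in the sum.

The contributions of the paper are the following.

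1. We solve the level set problem for every infinite $\alpha$. No value $\alpha\ge\omega^2$ occurs, and below $\omega^2$ each additional $\omega$ costs exactly two Turing jumps (Theorems 2 and 3).

2. We find the degree of $\mathrm{NimVal}_\alpha$ for every $\alpha<\omega^2$, and the possible growth of nim-values when all of them are finite (Theorems 4 and 5).

3. We show that the diagonals of losing sets of sums are exactly the arithmetical sets, even for summands of depth one, and that $\mathrm{LoseSum}$ is equivalent to true arithmetic (Theorems 6 and 7).

4. We obtain the same class of diagonals under the misère play rule (Theorem 8).

## 2 Preliminaries

### 2.1 LIA-Definable Impartial Combinatorial Games

LIA is the first-order theory of the integers with addition, order and congruences modulo constants. It has effective quantifier elimination (Cooper 1972).

An ICG in the sense of Feng et al. (2026) has finitely many integer variables and LIA formulas for its legal states, terminal states and actions. We use only the resulting directed graph. A *state* always means a legal state, $x\to y$ means that $y$ is a successor of $x$, and the terminal states are those without successors. Conversely, every LIA-definable relation on an LIA-definable set is the graph of an ICG with one action. From now on, ICG means LIA-definable ICG.

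An ICG is *terminating* if it has no infinite play. It is *one-variable* if its states are single integers. We call it *shallow* if it has a terminal state that is a successor of every other state. That state is then the only losing state. A shallow ICG therefore has an LIA winning formula, and all its states have depth at most 1 in the sense of Feng et al. We use the normal play rule except in Appendix B.

### 2.2 Nim-Values and Sums

For a set $S$ of ordinals, $\operatorname{mex}S$ is the least ordinal outside $S$. The nim-value of a state of a terminating game is
$$g(x)=\operatorname{mex}\{g(y)\mid x\to y\}.$$
In computations, the ordinal $\omega k+n$ is represented by the pair $(k,n)$.

The sum $\Pi_1+\Pi_2$ has states $(x_1,x_2)$, and a move changes one coordinate by a move of the corresponding game. For terminating games, the Sprague–Grundy theorem says that
$$(x_1,x_2)\text{ is losing}\iff g_1(x_1)=g_2(x_2).\tag{1}$$
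The *diagonal* of the sum is the set of $x\in\mathbb N$ such that $(x,x)$ is a losing state.

### 2.3 Oracles

We write $Y'$ for the Turing jump of $Y$ and $Y^{(j)}$ for its $j$-th iterate. A *$Y$-index* of a set or total function is a program that computes it with oracle $Y$. A set is *arithmetical* if it is $\emptyset^{(j)}$-computable for some $j$. *True arithmetic* is the first-order theory of $(\mathbb N,+,\times)$. An oracle *solves* a problem of Definition 1 if one algorithm with that oracle is correct on all instances whose games are terminating and one-variable.

For $R\subseteq\mathbb N^2$, put
$$\operatorname{Inf}(R)=\{a\mid R(a,t)\text{ for infinitely many }t\},\qquad B_R=\{2^t3^a\mid R(a,t)\}.$$
For an infinite set $Q\subseteq\mathbb N$, we list its elements as $Q[0]<Q[1]<\cdots$. We use three standard facts, each of which is effective in the indices involved (Soare 1987).

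- **(O1)** $Y''$ decides $\Pi_2^Y$ statements, and every $\Pi_1^{Y'}$ set is $\Pi_2^Y$.
- **(O2)** Every $Y'$-computable function is the pointwise limit of a uniformly $Y$-computable sequence of functions.
- **(O3)** Every $\Pi_2^Y$ set equals $\operatorname{Inf}(R)$ for some $Y$-computable $R$.

## 3 The Level Set Problem

In this section, we first build games with prescribed level sets. We then prove that no other level sets occur.

**Definition 2.** A *tagged game* has finitely many tags and a state $q(n)$ for every tag $q$ and every $n\in\mathbb N$. For each pair of tags, the relation $q(n)\to q'(n')$ is given by an LIA formula in $n$ and $n'$.

A set $B\subseteq\mathbb N$ is *$\alpha$-realized* by a tag $q$ if the game is terminating, all its nim-values are below $\alpha+\omega$, and $B=\{n\mid g(q(n))=\alpha\}$.

When we *extend* a tagged game, we add tags and give moves only to the new states. The old nim-values are then unchanged.

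A *ladder* for $\omega k$ has tags $N_0,\dots,N_{k-1}$, with $N_i(n)\to N_j(n')$ iff $\omega j+n'<\omega i+n$. By induction, $g(N_i(n))=\omega i+n$. A state has *access to* a set $I$ of ordinals if it has moves to all ladder states with values in $I$. We use this only when $I$ is an interval with at most one point removed, so these moves are LIA-definable.

**Lemma 1.**

1. If $R\subseteq\mathbb N^2$ is computable, then $B_R$ can be $0$-realized.
2. If $B$ can be $\omega k$-realized, then it can be $(\omega k+n)$-realized for every $n$.

Both constructions are effective.

The following reduction is the core of the lower bounds. Define $\nu(2^t(2j+1))=j$. This is the nim-value sequence of the one-heap game in which a move takes fewer than half of the tokens (Levine 2004). It takes every value infinitely often.

**Definition 3.** Let $\beta=\omega k$ with $k\ge0$. Suppose that $\operatorname{Inf}(R)$ is infinite and that $B_R$ is $\beta$-realized by the tag $q$ of a tagged game $\Gamma$. The game $\Gamma^*$ extends $\Gamma$ by a ladder for $\beta+\omega$ and four tags with the following moves.

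| State | Access to | Other successors |
|---|---|---|
| $M(y)$, $y\ge1$ | $[0,\beta]$ | $M(y')$ for $y/2<y'<y$ |
| $F(y)$, $y\ge1$ | $[0,\beta)$ | $M(y')$ for $y/2<y'<y$, and $q(y)$ |
| $D(y)$, $y\ge1$ | $[0,\beta]$ | $M(y')$ for $y/2<y'<y$, and $F(z)$ for all $z>y$ |
| $X(n)$, $n\ge0$ | $[0,\beta]$ | $D(y)$ for all $y\ge1$, and $X(n')$ for $n'<n$ |

The states $M(0)$, $F(0)$ and $D(0)$ have no moves.

The tag $M$ repeats every value between $\beta$ and $\beta+\omega$ infinitely often, and $F$ keeps only the occurrences marked by $B_R$. The tag $D$ takes exactly those of these values that were kept finitely often. Finally, $X$ lists the remaining values in increasing order.

**Lemma 2.** The game $\Gamma^*$ is terminating, and its nim-values are below $\beta+\omega$. Put $\bar\jmath=\beta+1+j$ and $S=\{(3^a-1)/2\mid a\in\operatorname{Inf}(R)\}$. Then, for $y\ge1$ and $n\ge0$:

1. $g(M(y))=\beta+1+\nu(y)$.
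2. $g(F(y))=\beta+1+\nu(y)$ if $y\in B_R$, and $g(F(y))=\beta$ otherwise.
3. $\{g(D(y))\mid y\ge1\}=\{\bar\jmath\mid j\in\mathbb N\setminus S\}$.
4. $g(X(n))=\beta+1+S[n]$.

So a game can enumerate a $\Pi_2^Y$ set, provided it can realize the corresponding $Y$-computable set $B_R$. To reach every $Y''$-computable set, we compare two enumerations.

**Lemma 3.** Let $f:\mathbb N\to\mathbb N$ be $Y''$-computable. There are infinite $\Pi_2^Y$ sets $Q$ and $Q'$ such that, for all $n$, we have $Q[n]\ge f(n)$, and $Q[n]=Q'[n]$ iff $f(n)=0$. Their definitions can be computed from a $Y''$-index of $f$.

**Theorem 1.** Let $k\ge1$, and let $f:\mathbb N\to\mathbb N$ be $\emptyset^{(2k)}$-computable.

1. There is a terminating tagged game with all nim-values below $\omega k$ and with tags $X,X'$ such that, for all $n$,
$$g(X(n))\ge f(n)\qquad\text{and}\qquad \big(g(X(n))=g(X'(n))\iff f(n)=0\big).$$
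2. The set $f^{-1}(0)$ can be $\omega k$-realized.

Both games can be computed from $k$ and a $\emptyset^{(2k)}$-index of $f$.

*Proof.* We use induction on $k$. Put $\beta=\omega(k-1)$ and $Y=\emptyset^{(2k-2)}$. Take $Q$ and $Q'$ from Lemma 3. By (O3), $Q=\operatorname{Inf}(R)$ and $Q'=\operatorname{Inf}(R')$ for $Y$-computable relations $R$ and $R'$. The sets $B_R$ and $B_{R'}$ are $Y$-computable. They can be $\beta$-realized, by Lemma 1 if $k=1$ and by Item 2 of the induction hypothesis otherwise.

Apply Definition 3 to both realizations and take the disjoint union. We mark the objects belonging to the second game with a prime. All nim-values are below $\beta+\omega=\omega k$, and Lemma 2 gives
$$g(X(n))=\beta+1+\frac{3^{Q[n]}-1}{2},\qquad g(X'(n))=\beta+1+\frac{3^{Q'[n]}-1}{2}.$$
Item 1 now follows from Lemma 3.

For Item 2, extend the game by a tag $Z$. The state $Z(n)$ has access to $[0,\beta]$ and moves to

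- $D(y)$ for all $y\ge1$;
- $X(n')$ for all $n'\ne n$;
- $X'(n)$.

The game remains terminating. By Items 3 and 4 of Lemma 2, the successors other than $X'(n)$ have as their values exactly the ordinals below $\omega k$ different from $g(X(n))$. If $f(n)=0$, then $X'(n)$ supplies the missing value, and $g(Z(n))=\omega k$. Otherwise $g(Z(n))=g(X(n))<\omega k$. Thus $Z$ $\omega k$-realizes $f^{-1}(0)$. Every step of the construction is effective. ∎

Tags can be absorbed into the single variable. We also add two states, one of which makes the game shallow. Attaching terminal options to make the winner trivial is a device also used by Burke et al. (2021).

**Definition 4.** Let $\Gamma$ be a tagged game with tags $q,q_0,\dots,q_{d-1}$. The ICG $\Pi(\Gamma,q)$ is obtained by coding $q(n)$ as $n$ and $q_i(n)$ as $-(dn+i+3)$, and adding the states $-1$ and $-2$. The added moves are $-2\to-1$ and moves from every old state to both $-1$ and $-2$.

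**Lemma 4.** If $\Gamma$ is terminating, then $\Pi(\Gamma,q)$ is a terminating shallow one-variable ICG. A state of nim-value $\gamma$ in $\Gamma$ has nim-value $2+\gamma$ in $\Pi(\Gamma,q)$.

The map $\gamma\mapsto2+\gamma$ is injective, keeps finite ordinals finite and fixes infinite ones.

We turn to the upper bounds. Fix a terminating one-variable ICG $\Pi$. A *ray* modulo $m$ is the set of positive elements, or the set of negative elements, of a residue class modulo $m$. There are $2m$ rays.

**Lemma 5.** From $\Pi$ one can compute $m,K\ge1$ such that the following hold for the rays modulo $m$, where $\kappa(x)=K(|x|+1)$.

1. For each state $x$ and ray $\rho$, either all or none of the $y\in\rho$ with $|y|>\kappa(x)$ are successors of $x$. The set $T(x)$ of rays of the first kind is computable from $\Pi$ and $x$.
2. Every nim-value is below $\omega(2m+1)$.
3. There are a finite set $E\subseteq\mathbb Z$ containing $0$ and a map $r$ from rays to $\{0,\dots,2m-1\}$ with the following property. If $x\in\rho\setminus E$ is a state, $z$ is $x$ or a descendant of $x$, and $\rho'\in T(z)$, then $r(\rho')<r(\rho)$.

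We do not claim that $E$ and $r$ can be computed. A move $x\to y$ is *near* if $|y|\le\kappa(x)$, and *far* otherwise. Put
$$L_\alpha=\{x\mid g(x)=\alpha\},\qquad U_\alpha=\{x\mid g(x)\ge\alpha\}.$$
Integers that are not states belong to none of these sets. The next two lemmas show that passing from $\alpha$ to $\alpha+1$ costs no jump, and that passing from $\beta$ to $\beta+\omega$ costs at most two.

**Lemma 6.** If $U_\alpha$ is $Y$-computable, then so are $L_\alpha$ and $U_{\alpha+1}$. Their $Y$-indices can be found with oracle $Y''$ from $\Pi$ and a $Y$-index of $U_\alpha$.

**Lemma 7.** If $U_\beta$ is $Y$-computable, then $U_{\beta+\omega}$ is $Y''$-computable. A $Y''$-index of it can be found with oracle $Y^{(4)}$ from $\Pi$ and a $Y$-index of $U_\beta$.

**Theorem 2.** Let $\Pi$ be a terminating one-variable ICG, and let $k,n\ge0$. The nim-values of $\Pi$ are bounded by an ordinal below $\omega^2$, and:

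1. $L_{\omega k+n}$ is $\emptyset^{(2k)}$-computable.
2. One algorithm, given $\Pi,k,n$ and a state $x$, decides with oracle $\emptyset^{(2k+2)}$ whether $g(x)=\omega k+n$.
3. If all nim-values are below $\omega k$, then $g$ is $\emptyset^{(2k)}$-computable, uniformly in $\Pi$ and $k$.

*Proof.* The bound is Item 2 of Lemma 5. We claim that $U_{\omega k}$ has a $\emptyset^{(2k)}$-index, and that such an index can be found from $\Pi$ and $k$ with oracle $\emptyset^{(2k+2)}$. For $k=0$, the set consists of all states and is LIA-definable. The inductive step is Lemma 7 with $Y=\emptyset^{(2k)}$.

Applying Lemma 6 a further $n+1$ times, with oracle $\emptyset^{(2k+2)}$, gives a $\emptyset^{(2k)}$-index of $L_{\omega k+n}$. This proves Item 1, and running the index on $x$ proves Item 2. For Item 3, use Item 2 to search through all pairs $(i,n)$ with $i<k$ until $g(x)=\omega i+n$. ∎

**Theorem 3.** Let $\alpha=\omega k+n$ with $k\ge1$ and $n\ge0$, and let $A\subseteq\mathbb N$. There is a terminating one-variable ICG with $L_\alpha\cap\mathbb N=A$ iff $A$ is $\emptyset^{(2k)}$-computable. In that case the ICG can be chosen shallow.

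*Proof.* ($\Rightarrow$): This is Item 1 of Theorem 2.

($\Leftarrow$): Let $f$ be $0$ on $A$ and $1$ elsewhere. By Theorem 1 and Item 2 of Lemma 1, $A$ is $\alpha$-realized by a tag $q$ of some game $\Gamma$. Since $\alpha$ is infinite, Lemma 4 shows that $\Pi(\Gamma,q)$ is as required. ∎

## 4 The Nim-Value Problem

In this section, the game becomes part of the input, which costs two more jumps. We also determine how fast finite nim-values can grow.

**Theorem 4.** Let $\alpha=\omega k+n$ with $k,n\ge0$. An oracle solves $\mathrm{NimVal}_\alpha$ for terminating one-variable ICGs iff it computes $\emptyset^{(2k+2)}$.

*Proof.* ($\Leftarrow$): This is Item 2 of Theorem 2.

($\Rightarrow$): By (O3), the complement of $\emptyset^{(2k+2)}$ is $\operatorname{Inf}(R)$ for a $\emptyset^{(2k)}$-computable $R$. Given $e$, put $B=\{2^t\mid R(e,t)\}$. From $e$ we can compute a game in which a tag $q$ $\alpha$-realizes $B$. For $k=0$ this follows from Lemma 1, applied to the relation $a=0\wedge R(e,t)$. For $k\ge1$ it follows from Theorem 1 and Item 2 of Lemma 1.

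Extend the game by a ladder and tags $P,H$ whose states have access to $[0,\alpha)$. In addition, $P(y)$ moves to every $q(z)$ with $z>y$, and $H(0)$ moves to every $P(y)$. The game remains terminating. We have $g(P(y))=\alpha$ iff $B$ has no element above $y$. Also, $g(H(0))=\alpha$ iff no $P(y)$ has value $\alpha$. Hence
$$g(H(0))=\alpha\iff B\text{ is infinite}\iff e\notin\emptyset^{(2k+2)}.$$
Finally, if the tags are $q_0,\dots,q_{d-1}$, coding $q_i(y)$ as $dy+i$ gives an isomorphic one-variable ICG. ∎

**Theorem 5.** If a terminating one-variable ICG has only finite nim-values, then $g$ is $\emptyset''$-computable. Conversely, for every $\emptyset''$-computable $f:\mathbb N\to\mathbb N$, some shallow ICG of this kind satisfies $g(x)>f(x)$ for all $x\in\mathbb N$.

*Proof.* The first statement is Item 3 of Theorem 2 with $k=1$. For the second, take $\Gamma$ from Item 1 of Theorem 1 with $k=1$, and apply Lemma 4 to $\Pi(\Gamma,X)$. ∎

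**Example 1.** Let $\Pi$ be the game of Theorem 5 for the busy beaver function, and add to it an ordinary Nim heap. By (1), the state $(x,y)$ is losing iff $y=g(x)$. If the losing set were computable, then $g$ would be a computable upper bound for the busy beaver function, which is impossible. Both summands are shallow. Feng et al. (2026) show that terminating finite-depth ICGs have computable losing sets, so this sum does not have finite depth.

## 5 The Sum Problem

We now answer the question of the introduction.

**Theorem 6.** Let $A\subseteq\mathbb N$ and $k\ge1$.

1. $A$ is the diagonal of a sum of two terminating one-variable ICGs with all nim-values below $\omega k$ iff $A$ is $\emptyset^{(2k)}$-computable.
2. $A$ is the diagonal of a sum of two terminating one-variable ICGs iff $A$ is arithmetical.

In both items, the upper bound holds for the entire losing set of the sum, and the summands realizing $A$ can be chosen shallow.

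*Proof.* ($\Rightarrow$): If all nim-values are below $\omega k$, then the losing set is $\emptyset^{(2k)}$-computable by (1) and Item 3 of Theorem 2. By Lemma 5, such a $k$ always exists.

($\Leftarrow$): Let $A$ be $\emptyset^{(2k)}$-computable, and let $f$ be $0$ on $A$ and $1$ elsewhere. Take $\Gamma$ from Item 1 of Theorem 1. By Lemma 4, the games $\Pi(\Gamma,X)$ and $\Pi(\Gamma,X')$ are terminating and shallow, and their nim-values are below $\omega k$. Their values at $x\ge0$ agree iff $x\in A$. By (1), the diagonal of their sum is $A$. ∎

Negative states serve only to put $A$ on the diagonal. Coding $q_i(y)$ as $dy+i$ turns $\Gamma$ into a single game on heap sizes in $\mathbb N$. In the sum of that game with itself, $A$ appears along a line $x\mapsto(dx+i,dx+i')$.

**Theorem 7.** For terminating one-variable ICGs, $\mathrm{LoseSum}$ and true arithmetic are many-one reducible to each other. This remains true if both summands are required to be shallow.

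*Proof.* Given two games, Lemma 5 lets us compute a $k$ such that all their nim-values are below $\omega k$. By Theorem 2 and (1), we can write a program that decides the given instance with oracle $\emptyset^{(2k)}$. An arithmetical definition of $\emptyset^{(2k)}$ can be computed from $k$. So we can compute a sentence of arithmetic saying that this program accepts.

Conversely, let $\theta$ be a sentence of arithmetic. Let $f$ be constantly $0$ if $\theta$ is true, and constantly $1$ otherwise. From a prenex form of $\theta$ we can compute some $k\ge1$ and a $\emptyset^{(2k)}$-index of $f$. By Theorem 1, we can then compute the two shallow games in the proof of Theorem 6. The state $(0,0)$ of their sum is losing iff $\theta$ is true. ∎

## 6 Conclusions

Table 1 collects the results. Two mechanisms account for them. The far successors of a state form a union of tails of finitely many fixed rays, which keeps nim-values below $\omega^2$ and makes them arithmetical. The same tails can test whether a nim-value occurs infinitely often, and each block of $\omega$ values allows one more round of such tests.

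| Question | Sets obtained from fixed games | Degree when the games are input |
|---|---|---|
| $g(x)=n$, finite | all computable [T2] | $\emptyset''$ [T4] |
| $g(x)=\omega k+n$, $k\ge1$ | exactly the $\emptyset^{(2k)}$-computable sets [T3] | $\emptyset^{(2k+2)}$ [T4] |
| Sum, normal play | exactly the arithmetical sets [T6] | true arithmetic [T7] |
| Sum, misère play | exactly the arithmetical sets [T8] | true arithmetic [T8] |

*Table 1: Results for terminating one-variable ICGs. The middle column refers to level sets restricted to $\mathbb N$ and to diagonals of sums. T$j$ stands for Theorem $j$.*

The lower bounds need states with infinitely many successors, which the model of Feng et al. permits and their third reduction uses. Without such states every move is near, and $g$ is computable by direct recursion.

We have not settled the level set problem for finite $\alpha$. These level sets are computable, and by Lemma 1 every computable set is many-one reducible to one of them. We do not know whether every computable set occurs without recoding.

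## References

- Burke, K.; Ferland, M.; and Teng, S.-H. 2021. Winning the war by (strategically) losing battles: Settling the complexity of Grundy-values in Undirected Geography. arXiv:2106.02114.
- Conway, J. H. 1976. *On Numbers and Games*. Academic Press.
- Cooper, D. C. 1972. Theorem proving in arithmetic without multiplication. *Machine Intelligence* 7.
- Davis, M. 1956. A note on universal Turing machines. In *Automata Studies*. Princeton University Press.
- Feng, S.; Fang, L.; Luo, J.; and Guan, Q. 2026. Decidability and undecidability results for LIA-definable impartial combinatorial games. arXiv:2606.25276.
- Grundy, P. M. 1939. Mathematics and games. *Eureka* 2.
- Khoussainov, B.; and Minnes, M. 2008. Model theoretic complexity of automatic structures. arXiv:0809.3425.
- Larsson, U.; and Wästlund, J. 2013. From heaps of matches to the limits of computability. *Electronic Journal of Combinatorics* 20(3). arXiv:1202.0664.
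- Levine, L. 2004. Fractal sequences and restricted Nim. arXiv:math/0409408.
- Meyer, A. R.; and Ritchie, D. M. 1967. The complexity of loop programs. In *Proceedings of the 22nd ACM National Conference*.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Morris, F. L. 1981. Playing disjunctive sums is polynomial space complete. *International Journal of Game Theory* 10.
- Soare, R. I. 1987. *Recursively Enumerable Sets and Degrees*. Springer.
- Sprague, R. 1935. Über mathematische Kampfspiele. *Tôhoku Mathematical Journal* 41.

## A Proofs of Lemmas

**Proof of Lemma 1**

1. The game must terminate from every state, so we need a counter machine for $R$ that halts from every configuration. The corresponding fact for Turing machines goes back to Davis (1956). We give a construction for completeness.

   A *bounded block* is a program built from increments by sequencing and by loops "while $c>0$: decrement $c$, then run $P$", where $P$ is a bounded block that does not change $c$. By induction on its structure, a bounded block exits when started at any instruction with any counter values. Bounded blocks can clear and copy counters. They therefore simulate loop programs and compute all primitive recursive functions (Meyer and Ritchie 1967).

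   Fix a Turing machine that decides $R$. Its status on input $(a,t)$ after $s$ steps (running, accepted or rejected) is primitive recursive. Our counter machine has counters $a,t,s$ and some work counters, and runs as follows.

   - (i) Reject if a counter other than $a$ and $t$ is non-zero.
   - (ii) Increment $s$ and clear the work counters. Compute the status by a bounded block that restores $a,t,s$.
   - (iii) If the status is "running", return to (ii). If it is "rejected", reject. Otherwise clear all counters and accept.

   From any configuration, the machine either halts or reaches the beginning of (ii). From there it halts, because the Turing machine halts on the current pair $(a,t)$.

   Following Minsky (1967), store the counters as exponents of distinct primes in a number $y\ge1$, using $2$ for $t$ and $3$ for $a$. Any other prime factors of $y$ are carried along. A machine step $(l,y)\mapsto(l',y')$, where $l,l'$ are instruction labels, is then LIA-definable. Let $l_0$ be the initial label and $l_+$ the accepting label. The run from $(l_0,y)$ ends in $(l_+,1)$ iff $y\in B_R$.

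   As in Feng et al. (2026), we spend two moves on each step. Take tags $I_l,J_l$ for each label, and a tag $O$ without moves. Put $I_l(y)\to J_{l'}(y')$ for every machine step, and $J_l(y)\to I_l(y)$ for all $l,y$. If $y=0$ or $l$ is a halting label, put $I_l(y)\to O(0)$, with the exception that $I_{l_+}(1)$ has no move.

   This game terminates. Each state has at most one successor, so all values are $0$ or $1$, and two consecutive moves preserve the value. Hence $g(I_{l_0}(y))=0$ iff $y\in B_R$.

2. Let $q$ $\omega k$-realize $B$, and let $n\ge1$. Add a ladder for $\omega(k+1)$ and a tag $q'$. The state $q'(y)$ has access to $[0,\omega k+n)\setminus\{\omega k\}$ and a move to $q(y)$. Its value is $\omega k+n$ if $y\in B$, and $\omega k$ otherwise. ∎

**Proof of Lemma 2**

A move from one of the four new tags either decreases the argument within that tag, goes to a later tag in the list $X,D,F,M$, or enters $\Gamma$ or the ladder. So $\Gamma^*$ terminates. The bound on its values follows from Items 1–4. Let $W(y)$ be the set of integers $y'$ with $y/2<y'<y$.

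1. For each odd $u\le y$, exactly one integer in $(y/2,y]$ has odd part $u$. So $\nu$ maps the integers of this interval bijectively onto an initial segment of $\mathbb N$. Removing $y$ gives
$$\operatorname{mex}\nu(W(y))=\nu(y).\tag{2}$$
Item 1 follows by induction on $y$.

2. If $y\in B_R$, then $q(y)$ has value $\beta$, and the successors of $F(y)$ have the same values as those of $M(y)$. Otherwise, every value below $\beta$ occurs among the successors and $\beta$ does not.

3. By Items 1 and 2, $g(D(y))=\bar\jmath$, where
$$j=\operatorname{mex}\big(\nu(W(y))\cup\{\nu(z)\mid z\in B_R,\ z>y\}\big).$$
This $j$ is finite, because $W(y)$ is finite and $\nu(B_R)$ contains only numbers of the form $(3^a-1)/2$. The set $S$ consists exactly of the numbers with infinitely many $\nu$-preimages in $B_R$. Hence $j\notin S$.

   Conversely, let $j\in\mathbb N\setminus S$. Choose $y=2^t(2j+1)$ larger than every $\nu$-preimage of $j$ in $B_R$. By (2), the displayed mex is $j$.

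4. The ladder successors and the $D$-successors of $X(n)$ supply exactly the ordinals below $\beta+\omega$ other than the $\bar\jmath$ with $j\in S$. By induction, $X(0),\dots,X(n-1)$ supply the first $n$ of these missing ordinals. The least one left is $\beta+1+S[n]$. ∎

**Proof of Lemma 3**

We use the familiar device of replacing a function by the set of codes of its initial segments. By (O2), $f=\lim_s f_s$ for a uniformly $Y'$-computable sequence $(f_s)$. Let $\mu(i)$ be the least $s$ such that $f_t(i)=f_s(i)$ for all $t\ge s$. The relation $s=\mu(i)$ is $\Pi_1^{Y'}$, since it says
$$\big(\forall t\ge s\ \ f_t(i)=f_s(i)\big)\ \wedge\ \big(s=0\ \vee\ f_{s-1}(i)\ne f_s(i)\big).$$
Let $p_0<p_1<\cdots$ be the primes, and put
$$w_n=\prod_{i\le n}p_i^{\,2^{\mu(i)}3^{f(i)}},\qquad Q=\{2w_n\mid n\in\mathbb N\},\qquad Q'=\{2w_n+\min(1,f(n))\mid n\in\mathbb N\}.$$
The sequence $(w_n)$ is strictly increasing, and $w_n\ge f(n)$. So $Q[n]=2w_n$ and $Q'[n]=2w_n+\min(1,f(n))$, which gives the two stated properties.

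To test a number $u$ for membership, first check that $\lfloor u/2\rfloor$ has the form $\prod_{i\le n}p_i^{2^{s_i}3^{c_i}}$. Then check that $s_i=\mu(i)$ and $c_i=f_{s_i}(i)$ for all $i\le n$. Finally, check that $u\bmod2$ equals $0$ for $Q$, or $\min(1,c_n)$ for $Q'$. These conditions are $\Pi_1^{Y'}$, and hence $\Pi_2^Y$ by (O1). ∎

**Proof of Lemma 4**

The coding is injective and is linear on each tag, so the game is LIA-definable. A play that reaches $-1$ or $-2$ ends within one more move, so the game terminates. It is shallow because every other state moves to $-1$. We have $g(-1)=0$ and $g(-2)=1$. The claim about the old states follows by well-founded induction from the identity
$$\operatorname{mex}\big(\{0,1\}\cup\{2+\gamma\mid\gamma\in V\}\big)=2+\operatorname{mex}V,$$
which holds for every set $V$ of ordinals. ∎

**Proof of Lemma 5**

1. Eliminate quantifiers from the formula saying that $x$ and $y$ are states with $x\to y$. Each atom is a congruence or compares a term $cy+dx+e$ with $0$. Let $m\ge1$ be a common multiple of the moduli, and let $K\ge1$ bound all $|d|$ and $|e|$. If $c\ne0$ and $|y|>\kappa(x)$, then $cy+dx+e$ has the sign of $cy$. So for fixed $x$ and $|y|>\kappa(x)$, the truth of every atom depends only on the ray containing $y$. Testing one such $y$ in each ray computes $T(x)$.

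2. Let $h(x)=\sup\{h(y)+1\mid x\to y\}$ be the ordinal height of $x$. By induction, $g(x)\le h(x)$. As for any well-founded relation, the heights that occur form an initial segment of the ordinals.

   Suppose that $h(x)=\lambda$ is a non-zero limit ordinal. The heights of the successors of $x$ are below $\lambda$ and cofinal in it. There are finitely many near successors and finitely many rays. So for some $\rho\in T(x)$, the heights of the far successors in $\rho$ are cofinal in $\lambda$. These successors make up all but finitely many elements of $\rho$. Hence $\lambda$ is the least ordinal that exceeds the heights of all but finitely many elements of $\rho$.

   The ray $\rho$ thus determines $\lambda$, so at most $2m$ non-zero limit ordinals occur as heights. Every height is therefore below $\omega(2m+1)$.

3. Say that a state $x$ *leads to* $\rho'$ if $\rho'\in T(z)$ for some $z$ that is $x$ or a descendant of $x$. Write $\rho\rightsquigarrow\rho'$ if infinitely many states of $\rho$ lead to $\rho'$.

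   Suppose that $\rightsquigarrow$ has a cycle, and unroll it as $\rho_0\rightsquigarrow\rho_1\rightsquigarrow\cdots$. From a state that leads to $\rho_1$, play to a state $z$ with $\rho_1\in T(z)$. All but finitely many elements of $\rho_1$ are successors of $z$, so we can move to one that leads to $\rho_2$. Repeating this gives an infinite play, a contradiction.

   So $\rightsquigarrow$ is acyclic, and we can number the rays so that $\rho\rightsquigarrow\rho'$ implies $r(\rho')<r(\rho)$. Let $E$ consist of $0$ and, for each pair with $\rho\not\rightsquigarrow\rho'$, the finitely many states of $\rho$ that lead to $\rho'$. ∎

**Proof of Lemma 6**

By the definition of mex, the set $V=L_\alpha$ satisfies
$$x\in V\iff x\in U_\alpha\text{ and no successor of }x\text{ is in }V.\tag{3}$$
By well-founded induction, no other set does.

A *profile* is a map $\ell$ from rays to $\mathbb N\cup\{\infty\}$. The profile of a set $V\subseteq\mathbb Z$ sends $\rho$ to $\sup\{|y|\mid y\in V\cap\rho\}$, with $\sup\emptyset=0$. For any profile $\ell$, define a set $V_\ell$ recursively by declaring $x\in V_\ell$ iff

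- (a) $x\in U_\alpha$;
- (b) no near successor of $x$ is in $V_\ell$; and
- (c) $\ell(\rho)\le\kappa(x)$ for all $\rho\in T(x)$.

The recursion tree is finitely branching and has no infinite branch, so it is finite by König's lemma. Thus $V_\ell$ is $Y$-computable. An index for it can be computed from $\ell$, $\Pi$ and the index of $U_\alpha$.

If $V$ has profile $\ell$, then (c) says exactly that no far successor of $x$ is in $V$. This has two consequences. First, if $\ell$ is the profile of $L_\alpha$, then $L_\alpha$ satisfies the recursion for $V_\ell$, and so $V_\ell=L_\alpha$. Second, if $V_\ell$ has profile $\ell$, then $V_\ell$ satisfies (3), and again $V_\ell=L_\alpha$.

The statement "$V_\ell$ has profile $\ell$" is $\Pi_2^Y$. With oracle $Y''$, search through all profiles for one that satisfies it. The search succeeds by the first consequence, and it yields an index of $L_\alpha$ by the second. Finally, $U_{\alpha+1}=U_\alpha\setminus L_\alpha$. ∎

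**Proof of Lemma 7**

By iterating Lemma 6, the relation $g(x)=\beta+n$ is $Y''$-decidable in the pair $(x,n)$. Hence
$$U_{\beta+\omega}=\{x\in U_\beta\mid\forall n\ \ g(x)\ne\beta+n\}\tag{4}$$
is $\Pi_1^{Y''}$. We show that the quantifier in (4) can be bounded.

For a set $T$ of rays, let $C_T$ be the set of $n\in\mathbb N$ such that $L_{\beta+n}$ meets no ray of $T$. Our procedure stores the following finite data: the set $E$ of Lemma 5, the set $E\cap U_{\beta+\omega}$, the list of those $T$ for which $C_T$ is finite, and these finite sets $C_T$. On input $x$, it works as follows.

1. If $x\in E$, look up the answer. Otherwise, if $x\notin U_\beta$, answer no.

2. If $C_{T(x)}$ is infinite, answer no.

3. For each of the finitely many $y$ that lie in a ray of $T(x)$ and satisfy $|y|\le\kappa(x)$, decide recursively whether $y\in U_{\beta+\omega}$. If $y\in U_\beta\setminus U_{\beta+\omega}$, search for the number $n_y$ with $g(y)=\beta+n_y$.

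4. Choose $c\in\mathbb N$ that bounds all the $n_y$ and all elements of $C_{T(x)}$. Answer yes iff $g(x)\ne\beta+n$ for every $n\le c$.

Step 2 is correct because infinitely many values $\beta+n$ occur at no far successor of $x$, and the finitely many near successors cannot supply them all.

For Step 4, let $n>c$. Since $n\notin C_{T(x)}$, some state $y$ in a ray of $T(x)$ has value $\beta+n$. Since $n$ exceeds every number found in Step 3, we have $|y|>\kappa(x)$. So $x\to y$, and $g(x)\ne\beta+n$. By (4), the answer is correct.

The integers in Step 3 need not be successors of $x$, so termination of the game does not directly show that the recursion stops. However, calls are made only from states $x\notin E$. By Item 3 of Lemma 5, each call goes to a ray with a smaller value of $r$. The recursion therefore has depth at most $2m$, and $U_{\beta+\omega}$ is $Y''$-computable.

The definition (4) is obtained effectively from $\Pi$ and the index of $U_\beta$. The statement that a given program with oracle $Y''$ computes the set (4) is $\Pi_2^{Y''}$. We have just shown that such a program exists, so a search with oracle $Y^{(4)}$ finds one. ∎

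## B Extensions to the Misère Play Rule

Under the misère play rule, terminal states are winning, and (1) no longer holds. The games of Section 5 still give the lower bounds, but the upper bounds need a different argument.

**Theorem 8.** Under the misère play rule, the losing set of a sum of two terminating one-variable ICGs is arithmetical, and every arithmetical subset of $\mathbb N$ is the diagonal of such a sum. An oracle solves the misère version of $\mathrm{LoseSum}$ iff it computes true arithmetic.

*Proof.* **Upper bounds.** Consider a play of one summand, and let $y_1,y_2,\dots$ be the endpoints of its far moves. They are distinct because the game terminates, so at most $|E|$ of them lie in $E$. If $y_i\notin E$, then by Item 3 of Lemma 5 the ray of $y_{i+1}$ has a smaller value of $r$ than the ray of $y_i$. So the play has at most $2m(|E|+1)$ far moves. Call a move of the sum near or far according to its type in the summand where it is made. Then some number $J$ bounds the number of far moves in every play of the sum.

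We define procedures $\mathcal P_j$, where $\mathcal P_j$ uses oracle $\emptyset^{(j)}$. On a terminal state, $\mathcal P_j$ answers "winning". On any other state, it calls itself on all near successors. If $j>0$, it also asks its oracle whether $\mathcal P_{j-1}$ answers "losing" on some far successor, which is a $\Sigma_1$ question relative to $\emptyset^{(j-1)}$. It answers "winning" iff one of these tests finds a losing successor.

Each $\mathcal P_j$ halts by König's lemma. By induction on $j$ and on the recursion tree, $\mathcal P_j$ is correct on every state whose plays have at most $j$ far moves. So $\mathcal P_J$ decides the losing set, which is therefore arithmetical.

The procedures are uniform in $j$ and in the games. The statement that no finite sequence of consecutive moves contains more than $J$ far moves is $\Pi_1$, so a suitable $J$ can be found with oracle $\emptyset'$. Hence true arithmetic solves the misère sum problem.

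**Lower bounds.** Consider $\Pi(\Gamma,X)+\Pi(\Gamma,X')$ under the misère play rule. The terminal state $(-1,-1)$ is winning, so $(-1,-2)$ and $(-2,-1)$ are losing. If exactly one coordinate of a state lies in $\{-1,-2\}$, then a move in the other coordinate reaches one of these two losing states. Every such state is therefore winning.

A pair of old states is never terminal, and its added moves all lead to winning states. So it is losing iff it has no losing successor among the pairs of old states. This is the recursion that defines the losing states of $\Gamma+\Gamma$ under normal play. Hence, for $x\ge0$, the state $(x,x)$ is losing iff $g(X(x))=g(X'(x))$ in $\Gamma$. The constructions in the proofs of Theorems 6 and 7 therefore apply unchanged. ∎
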